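\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bL}{\mathbf{L}}

\begin{document}
\title{A Short Convergence Proof for Policy Gradient with Deep Koopman Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Hao, Heredia, and Mou for policy gradient with deep Koopman representation. The theorem bounds the smallest squared norm of the estimated policy gradient over $K$ iterations by an explicit quantity of order $K^{-1/4}$. The original proof first derives the rates at which the model and the critic approach their true values. We use only the lengths of their steps, and the bound follows from one telescoping sum. We also prove that the gradient tends to zero under every Robbins--Monro schedule, and we improve the rate to $o(K^{-3/4})$. The statement needs one correction. The original proof treats the refitted Koopman matrices as fixed, and examples show that the bound as printed is false for this reason. We assume that these matrices vary in a Lipschitz manner, which holds if the rank condition of the method persists in the limit, and we enlarge one constant accordingly.
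\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ctor--critic} methods \cite{konda} tune a feedback policy against a learned value function, usually trained from temporal differences \cite{sutton}. A learned model can supply the missing derivative of the next state with respect to the input. Koopman models are convenient for this purpose because, once a lifting of the state is chosen, they are fitted by least squares \cite{korda}. Learning the lifting as well is a nonconvex problem, for which Liu et al.\ \cite{liu} obtained stationarity guarantees.

Hao, Heredia, and Mou \cite{hao} combined these ingredients in \emph{policy gradient with deep Koopman representation} (PGDK). Their main result \cite[Theorem~1]{hao} is a rate of $K^{-1/4}$ for the squared norm of the estimated policy gradient. Their proof, the only one we know, has three stages. It derives a contraction recursion for the lifting parameter, imports a geometric rate for the critic from \cite{bhandari} under an ergodicity hypothesis, and inserts both rates into a descent inequality for the actor.

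Time-varying optimization suggests a more direct route, since gradient descent finds nearly stationary points of any smooth objective that changes slowly. The telescoping argument for this is standard. It appears in \cite[Theorem~3.1]{iwakiri} and in the last stage of \cite{hao}. We combine it with the path-length bound for quadratics of Gupta, Balakrishnan, and Ramdas \cite{gupta}. For the asymptotic statements we add the finite-length argument of Absil, Mahony, and Andrews \cite{absil}, and an argument on blocks of iterations in the style of Bertsekas and Tsitsiklis \cite{bertsekas}. All of these arguments are written out below. The contributions are as follows.
\begin{itemize}
\item The first two stages of the original proof are eliminated. The finite-time bound is proved by elementary means, without convergence of the model, a rate for the critic, or ergodicity.
\item The gradient is shown to tend to zero under the Robbins--Monro condition, which the estimate in \cite{hao} does not yield. The only outside result needed for this is the classical {\L}ojasiewicz inequality.
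\item The motion of the Koopman matrices is accounted for. This requires a hypothesis that is not stated in \cite{hao} (Assumption~\ref{asp3}), although the proof there uses a stronger form of it. We show that the bound fails if this motion is ignored.
\end{itemize}

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:main} recalls PGDK and states the results. Section~\ref{sec:examples} gives the counterexamples, on which the proofs do not depend. Section~\ref{sec:conclusion} concludes, and the Appendix contains the proofs.

\textbf{\emph{Notations.}} We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|F\|_\infty=\sup|F|$ for a function $F$. The transpose and pseudoinverse of $A$ are $A'$ and $A^\dagger$, and $[A;B]$ is $A$ stacked on $B$. A map is \emph{$L$-smooth} if its derivative is $L$-Lipschitz.

\section{The Problem}\label{sec:problem}
Consider the system and discounted cost
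\[
x(t+1)=f(x(t),u(t)),\qquad J=\sum_{t=0}^\infty\gamma^t c(x(t),u(t)),
\]
where $x(t)\in\mathcal X\subset\R^n$, $u(t)\in\mathcal U\subset\R^m$, $0<\gamma<1$, and $c$ is bounded. Inputs come from a policy $\mu(x,\theta^\mu)\in\mathcal U$ with $\theta^\mu\in\R^q$, and some $\theta^{\mu*}$ gives a controller that is optimal from every initial state. The map $f$ is known only through fixed samples $(x_i,u_i,x_i^+)$, $i=1,\dots,N$, with $x_i^+=f(x_i,u_i)$.

The \textbf{problem of interest} is to bound the policy gradient estimate that PGDK computes from these samples. As in \cite[Theorem~1]{hao}, this concerns the offline method.

\section{Main Results}\label{sec:main}
We first explain the idea of the proof, then recall the method, and finally state the theorem.

\subsection{Challenges and Key Ideas}
The actor descends an objective that changes whenever the model or the critic is updated, so the task is to bound the accumulated change. In \cite{hao}, each parameter increment is bounded through the true parameter:
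\[
\|\theta_{k+1}-\theta_k\|\le\|\theta_{k+1}-\theta^*\|+\|\theta_k-\theta^*\|.
\]
This step is the reason two convergence theorems are needed there. The left side, however, is easier to estimate than the right. A model increment is a bounded gradient times a step size of order $1/k$. The critic moves monotonically along each eigenvector of a fixed matrix, so its whole path is short. Where either sequence ends is irrelevant.

\subsection{The PGDK Framework}
The lifting is $g(x,\theta^f)=\phi_f(x)\theta^f$ and the critic is $V(x,\theta^J)=\phi_J(x)'\theta^J$. The features $\phi_f(x)\in\R^{r\times p}$ and $\phi_J(x)\in\R^s$ have norm at most one. Iteration $k\ge0$ consists of three updates \cite{hao}.

\textbf{Dynamics approximation.} Define the residuals and the loss
\begin{gather*}
e_i=g(x_i^+,\theta^f)-Ag(x_i,\theta^f)-Bu_i,\qquad \bar e_i=x_i^+-Cg(x_i^+,\theta^f),\\
\bL_f(A,B,C,\theta^f)=\frac1{2N}\sum_{i=1}^N\big(\|e_i\|^2+\|\bar e_i\|^2\big).
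\end{gather*}
Let $\bX,\bar\bX,\bU,\bG_k,\bar\bG_k$ have columns $x_i$, $x_i^+$, $u_i$, $g(x_i,\theta_k^f)$, $g(x_i^+,\theta_k^f)$, respectively. The method requires $\bar\bG_k$ and $[\bG_k;\bU]$ to have full row rank, which we call the \emph{rank condition} at $\theta_k^f$. The unique minimizer of $\bL_f(\cdot,\cdot,\cdot,\theta_k^f)$ is then
\begin{equation}\label{eq:ls}
[A_k\ B_k]=\bar\bG_k[\bG_k;\bU]^\dagger,\qquad C_k=\bar\bX\bar\bG_k^\dagger,
\end{equation}
and the lifting is updated by
\begin{equation}\label{eq:model}
\theta_{k+1}^f=\theta_k^f-\alpha_k^fh_k,\qquad
h_k=\nabla_{\theta^f}\bL_f(A_k,B_k,C_k,\theta_k^f),\qquad
\alpha_k^f=\frac1{L_{f1}(k+2)}.
\end{equation}
We allow $L_{f1}$ to be any positive constant.

\textbf{Critic.} With
\[
\bL_J(\theta^J)=\frac1{2N}\sum_{i=1}^N\big(c(x_i,u_i)+\gamma V(x_i^+,\theta^J)-V(x_i,\theta^J)\big)^2,
\]
the update is
\begin{equation}\label{eq:critic}
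\theta_{k+1}^J=\theta_k^J-\alpha_J\nabla\bL_J(\theta_k^J),\qquad \alpha_J=(1-\gamma)/4.
\end{equation}

\textbf{Actor.} Put $P_k=C_k[A_k\ B_k]$ and $P_{-1}=P_0$. Writing $\mu_i=\mu(x_i,\theta^\mu)$, define
\begin{equation}\label{eq:Jk}
\hat J_k(\theta^\mu)=\frac1N\sum_{i=1}^N\Big(c(x_i,\mu_i)+\gamma V\big(P_{k-1}[g(x_i,\theta_k^f);\mu_i],\,\theta_k^J\big)\Big).
\end{equation}
The first argument of $V$ is the predicted next state. The update is
\begin{equation}\label{eq:actor}
\theta_{k+1}^\mu=\theta_k^\mu-\alpha_k^\mu v_k,\qquad v_k=\nabla\hat J_{k+1}(\theta_k^\mu),\qquad \alpha_k^\mu\ge0.
\end{equation}
Thus $v_k$ is the vector denoted by $\nabla_{\theta^\mu}\hat J(\theta_{k+1}^f,\theta_{k+1}^J,\theta_k^\mu)$ in \cite{hao}. The functions $\hat J_k$ do not depend on the actor's iterates or step sizes.

\subsection{Analysis}
The first assumption is the realizability hypothesis of \cite{hao}. The second collects the bounds by which the appendix of \cite{hao} defines the constants of its theorem.

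\begin{assumption}\label{asp1}
A minimizer $(A^*,B^*,C^*,\theta^{f*})$ of $\bL_f$ satisfies $f(x,u)=P^*[g(x,\theta^{f*});u]$, where $P^*=C^*[A^*\ B^*]$. For a minimizer $\theta^{J*}$ of $\bL_J$, the function $V(\cdot,\theta^{J*})$ is the cost of the optimal controller.
\end{assumption}

\begin{assumption}\label{asp2}
The set $\mathcal U$ is bounded. For all $k$, we have $\|A_k\|\le c_1$, $\|B_k\|\le c_2$, $\|C_k\|\le c_3$, and the residuals of \eqref{eq:ls} satisfy $\sum_i\|e_i\|^2\le W_1$ and $\sum_i\|\bar e_i\|^2\le W_2$. The maps $c(x_i,\cdot)$, $\mu(x_i,\cdot)$, $V(\cdot,\theta_k^J)$ are Lipschitz with constants $L_{c\mu}$, $L_{\mu\theta}$, $L_{vx}$, and smooth with constants $L_{c\mu\mu}$, $L_{\mu\theta\theta}$, $L_{vxx}$. The bounds on $V$ and $\phi_J$ hold on a domain that includes the predicted states.
\end{assumption}

The matrices \eqref{eq:ls} depend on $\theta_k^f$, and the third assumption quantifies this dependence.

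\begin{assumption}\label{asp3}
There is $L_P\ge0$ such that
\[
\|(P_{k+1}-P_k)z\|\le L_P\|\theta_{k+1}^f-\theta_k^f\|,\qquad
\|(P^*-P_0)z\|\le L_P\|\theta^{f*}-\theta_0^f\|
\]
for all $k\ge0$ and all $z=[g(x_i,\theta);u]$ with $u\in\mathcal U$ and $\theta\in\{\theta^{f*},\theta_0^f,\theta_1^f,\dots\}$.
\end{assumption}

The proof in \cite{hao} holds the matrices fixed when it varies $\theta^f$ in $\hat J$, which amounts to taking $L_P=0$. Lemma~\ref{lem2} below gives a sufficient condition for a finite $L_P$ to exist.

\begin{definition}
Step sizes $\alpha_k\ge0$ meet the \emph{Robbins--Monro (RM) condition} when $\sum_k\alpha_k$ diverges and $\sum_k\alpha_k^2$ converges.
\end{definition}

Let $\hat J^*$ be \eqref{eq:Jk} formed with $(P^*,\theta^{f*},\theta^{J*})$, and set
\[
\Delta=\hat J_0(\theta_0^\mu)-\hat J^*(\theta^{\mu*}),\qquad
b=\|\theta_0^J-\theta^{J*}\|,\qquad
\kappa=\max\{L_{vx}(c_1c_3+L_P),1\}.
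\]
For $L_P=0$, $\kappa$ is the constant called $C_1$ in \cite{hao}. The remaining constants are taken unchanged from there:
\begin{align*}
L_{f2}&=\tfrac2N\big((1+c_1^2)W_1+c_3^2W_2\big), &
\nu_f&=\max\{L_{f2}/L_{f1}^2,\ 2\|\theta_0^f-\theta^{f*}\|^2\},\\
L_{J\theta}&=a_1L_{\mu\theta}, &
L_{J\theta\theta}&=a_1L_{\mu\theta\theta}+a_2L_{\mu\theta}^2,
\end{align*}
where $a_1=L_{c\mu}+\gamma L_{vx}c_2c_3$ and $a_2=L_{c\mu\mu}+\gamma L_{vxx}(c_2c_3)^2$. Finally, the motion of the model and of the objective is measured by
\[
\ell_k=\|\theta_{k+1}^f-\theta_k^f\|,\qquad d_k=\|\hat J_{k+1}-\hat J_k\|_\infty,\qquad D_K=\sum_{k<K}d_k.
\]

\begin{lemma}\label{lem1}
Under Assumptions~\ref{asp1}--\ref{asp3},
\[
D_K\le\kappa\sum_{k<K}\ell_k+\sqrt s\,b\le\kappa\sqrt{\nu_fK}+\sqrt s\,b,
\qquad
\|\hat J_0-\hat J^*\|_\infty\le\kappa\sqrt{\nu_f}+b.
\]
\end{lemma}

This lemma suffices for the finite-time bound. The next one is used for the asymptotic statements.

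\begin{lemma}\label{lem2}
Under Assumptions~\ref{asp1} and \ref{asp2}, $\sum_k\ell_k<\infty$, so $\theta_k^f$ has a limit. If the rank condition holds at this limit, then Assumption~\ref{asp3} holds.
\end{lemma}

\begin{theorem}\label{thm}
Let Assumptions~\ref{asp1}--\ref{asp3} hold, let the parameters follow \eqref{eq:model}, \eqref{eq:critic}, and \eqref{eq:actor}, and put $M_K=\min_{0\le k<K}\|v_k\|^2$.

(i) If $\alpha_k^\mu=(k+1)^{-1/4}$, then for every $K\ge1$,
\begin{align}
M_K&\le\tfrac34\big(3\kappa\sqrt{\nu_f}+L_{J\theta}^2L_{J\theta\theta}\big)K^{-1/4}+\tfrac34\big(\Delta+3\sqrt s\,b\big)K^{-3/4}\label{eq:new}\\
&\le L_aK^{-1/4}+L_bK^{-3/4}+L_cK^{-5/4}.\label{eq:old}
\end{align}
Here, for any $\nu_J\in(0,1/(4s)]$,
\begin{gather*}
L_a=3\kappa\sqrt{\nu_f}+\tfrac34L_{J\theta}^2L_{J\theta\theta},\qquad L_c=\tfrac34\kappa\sqrt{\nu_f},\\
L_b=\tfrac34\Big(\Delta+\kappa b\Big(\frac2{1-\sqrt{1-\nu_J}}+(1-\nu_J)^{K/2}\Big)\Big).
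\end{gather*}

(ii) If $\alpha_k^\mu\to0$ and $\sum_k\alpha_k^\mu=\infty$, and in particular under the RM condition, then $\|v_k\|^2\to0$. For the step sizes in (i), moreover, $M_K=o(K^{-3/4})$.
\end{theorem}

The proofs are in the Appendix. Inequality \eqref{eq:old} is the bound of \cite[Theorem~1]{hao}, with $\kappa$ in place of the constant $C_1$. In that paper, $\nu_J=(1-\gamma)^2\lambda_{\min}(\Sigma)/4$, where $\Sigma$ is a second-moment matrix of $\phi_J$. This $s\times s$ matrix has trace at most one, so that value of $\nu_J$ is covered.

\begin{remark}
The last sentence of \cite[Theorem~1]{hao} names the RM condition as the requirement for $\|v_k\|^2\to0$. Part (ii) shows that the condition is sufficient and that square summability is not necessary. Divergence of $\sum_k\alpha_k^\mu$ cannot be dropped (Section~\ref{sec:rest}). Sufficiency does not follow from the estimate in \cite{hao}, which contains a multiple of $\sqrt K/\sum_{k<K}\alpha_k^\mu$. For square-summable steps, this ratio stays away from zero.
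\end{remark}

\section{Examples}\label{sec:examples}
This section shows that \eqref{eq:old} with $L_P=0$, which is the bound printed in \cite{hao}, can fail under Assumptions~\ref{asp1} and \ref{asp2}. Two examples share one construction.

\textbf{Setup.} Let $\mathcal X=\mathbb Q\cap[-\frac12,\frac12]$, $\mathcal U=[-1,1]$, and $f(x,u)=-x/2$. Take $\phi_J(x)=(1+x)/2$ on $[-1,1]$ and $c(x,u)=\phi_J(x)-\gamma\phi_J(-x/2)$. Every policy has cost $\phi_J$ by telescoping, and we set $\theta_0^J=\theta^{J*}=1$, so $b=0$. Let $\mu$ be a compactly supported $C^\infty$ function of $\theta^\mu\in\R$ alone, with $|\mu|\le\frac12$ and $\mu=\theta^\mu$ for $|\theta^\mu|\le\frac14$. Start at $\theta_0^\mu=0$.

Given $K$, take $N=K+3$ distinct positive states $x_i$. Choose a row $\bE$ such that $\bX$, $\bE$, and the all-ones row $\mathbf 1$ are linearly independent. Choose rows $w_0,\dots,w_{K-1}$ orthogonal to these three and to one another. Let $\bU=\bX-\epsilon\bE$ with $\epsilon>0$. For $\theta^f=(\sigma,y)\in\R\times\R^K$, put $g(x,\theta^f)=\sigma[x;\frac12]+\Psi(x)y$. The $2N$ points $x_i,x_i^+$ are distinct. Hence, for any linear functional $\lambda$ on $\R^K$, piecewise linear interpolation gives $\Psi$ with
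\[
\bG=\begin{bmatrix}\sigma\bX+\epsilon\lambda(y)\bE\\ \sigma\mathbf 1/2\end{bmatrix},\qquad
\bar\bG=\begin{bmatrix}-\sigma\bX/2\\ \sigma\mathbf 1/2+\sum_jy^{(j)}w_j\end{bmatrix}.
\]
Assumption~\ref{asp1} holds with $\theta^{f*}=(1,0)$. If $\sigma=1$ and $\lambda=\lambda(y)\ne-1$, the rank condition holds, and \eqref{eq:ls} gives
\[
A=\operatorname{diag}\Big(\frac{-1}{2(1+\lambda)},\,1\Big),\qquad
B=\Big[\frac{-\lambda}{2(1+\lambda)};\,0\Big],\qquad C=[1\ \ 0].
\]
The only residual is the row $\sum_jy^{(j)}w_j$. Therefore \eqref{eq:model} keeps $\sigma=1$ and multiplies $y^{(j)}$ by $1-\alpha_k^f\|w_j\|^2/N$. We start at $\sigma=1$ and $y_0=(\delta,\dots,\delta)$ with $\delta>0$.

\subsection{An Oscillating Model}
Choose $\|w_j\|^2=NL_{f1}(j+2)$. Then $y_k^{(j)}\ne0$ exactly when $k\le j$, so $y_0,\dots,y_{K-1}$ form a basis and $y_k=0$ for $k\ge K$. Define $\lambda(y_k)=1$ for even $k<K$ and $\lambda(y_k)=-\frac13$ for odd $k<K$. Taking first $L_{f1}$, then $\delta$, and then $\epsilon$ small ensures that $\|\phi_f\|\le1$ and $\nu_f\le1$, and that the inputs and predicted states lie in $[-1,1]$.

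For $k<K$, we have $C_kB_k=(-1)^{k+1}/4$. By induction, $\theta_k^\mu$ is an alternating sum lying in $[0,\gamma/8]$, and $v_k=(-1)^{k+1}\gamma/8$. Thus $M_K=\gamma^2/64$. On the other hand, $c_1=c_2=c_3=1$ are admissible, $|\Delta|\le1$, and the Lipschitz constants in Assumption~\ref{asp2} do not depend on $K$. With $L_P=0$, the right side of \eqref{eq:old} therefore tends to zero as $K$ grows. The printed bound fails, as does any fixed multiple of it.

\subsection{A Model at Rest}\label{sec:rest}
The preceding example used a small $L_{f1}$. The following one works for every value. Take $K=1$, $w_0=0$, and $\lambda(y_0)=-\frac13$, and replace $\mu$ by $\delta\mu$. As before, take $\epsilon$ small after $\delta$ is chosen. All residuals vanish, so $\theta_k^f=\theta_0^f\ne\theta^{f*}$ for every $k$. In particular, the convergence to $\theta^{f*}$ asserted in \cite[Lemma~1]{hao} can fail.

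The predicted states are $x_i^++(\delta\mu-u_i)/4$, so $\Delta=-\frac{\gamma}{8N}\sum_iu_i$. This tends to a negative number as $\epsilon\to0$. With $L_P=0$ and $\nu_f=2\delta^2$, we have $L_a,L_c=O(\delta)$ and $L_b=\frac34\Delta$. The printed bound on $M_1$ is therefore negative for small $\delta$ and $\epsilon$.

Finally, given any summable actor steps, take $\delta\sum_k\alpha_k^\mu\le1$. Then $|\theta_k^\mu|\le\frac18$ and $v_k=\gamma\delta/8$ for all $k$, so the gradient does not tend to zero.

\section{Concluding Remarks}\label{sec:conclusion}
The estimated policy gradient of PGDK becomes small because the model and the critic move slowly, whether or not they approach the truth. This gives a short proof of the bound in \cite{hao}, after a necessary correction for the refitted matrices. The conclusion concerns stationarity of the estimated objective, and it does not assert optimality for the true cost. Section~\ref{sec:examples} shows that Assumption~\ref{asp3} cannot be removed while keeping the printed constants. We have not determined whether the rate survives, with other constants, when the matrices stay bounded but no finite $L_P$ exists.

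\section{Appendix}
\subsection{Proof of Lemma~\ref{lem1}}
\emph{Model.} The gradient in \eqref{eq:model} is
\begin{equation}\label{eq:h}
h_k=\frac1N\sum_{i=1}^N\Big(\phi_f(x_i^+)'e_i-\phi_f(x_i)'A_k'e_i-\phi_f(x_i^+)'C_k'\bar e_i\Big).
\end{equation}
The Cauchy--Schwarz inequality over these $3N$ terms gives $\|h_k\|^2\le\frac32L_{f2}$. Since $\sum_{k\ge0}(k+2)^{-2}=\pi^2/6-1<\frac23$,
\begin{equation}\label{eq:ell}
\sum_{k\ge0}\ell_k^2\le\nu_f,\qquad\text{and hence}\qquad\sum_{k<K}\ell_k\le\sqrt{\nu_fK}.
\end{equation}

\emph{Critic.} The Hessian $H$ of the quadratic $\bL_J$ is the average of the matrices $\psi_i\psi_i'$, where $\psi_i=\gamma\phi_J(x_i^+)-\phi_J(x_i)$ has norm at most $2$. Thus $0\preceq\alpha_JH\preceq I$, and
\[
\theta_k^J-\theta^{J*}=(I-\alpha_JH)^k(\theta_0^J-\theta^{J*}).
\]
In an orthonormal eigenbasis of $H$, each coordinate of this vector shrinks monotonically without changing sign. The path length $\sum_k\|\theta_{k+1}^J-\theta_k^J\|$ is therefore at most the sum of the initial absolute coordinates, which is at most $\sqrt s\,b$.

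\emph{Objective.} In passing from $\hat J_k$ to $\hat J_{k+1}$, each predicted state moves by at most $c_1c_3\ell_k$ through the lifting and by at most $L_P\ell_{k-1}$ through the matrix, where $\ell_{-1}=0$. Since $\|\phi_J\|\le1$,
\[
d_k\le L_{vx}(c_1c_3\ell_k+L_P\ell_{k-1})+\|\theta_{k+1}^J-\theta_k^J\|.
\]
Summing gives the bound on $D_K$. The same comparison gives $\|\hat J_0-\hat J^*\|_\infty\le\kappa\|\theta_0^f-\theta^{f*}\|+b\le\kappa\sqrt{\nu_f}+b$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem2}}
We use the {\L}ojasiewicz inequality \cite{loj,absil}: if $F$ is real analytic near $\xi^*$, there are $\beta>0$ and $\rho\in(0,1)$ such that $|F(\xi)-F(\xi^*)|^{1-\rho}\le\beta\|\nabla F(\xi)\|$ for all $\xi$ near $\xi^*$.

By \eqref{eq:h} and the normal equations of \eqref{eq:ls}, $\langle h_k,\theta_k^f\rangle=\frac1N\sum_i\|e_i\|^2\ge0$. Hence $\|\theta_{k+1}^f\|^2\le\|\theta_k^f\|^2+\ell_k^2$. By \eqref{eq:ell}, which did not use Assumption~\ref{asp3}, the points $\xi_k=(A_k,B_k,C_k,\theta_k^f)$ are bounded.

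The function $\bL_f(A_k,B_k,C_k,\cdot)$ is $((1+c_1)^2+c_3^2)$-smooth, and refitting the matrices cannot increase the loss. So, for large $k$,
\[
\bL_f(\xi_k)-\bL_f(\xi_{k+1})\ge\tfrac12\alpha_k^f\|h_k\|^2=\tfrac12\ell_k\|h_k\|.
\]
Thus $\eta_k=\bL_f(\xi_k)-\lim_j\bL_f(\xi_j)$ eventually decreases to zero. The polynomial $\bL_f$ is constant on the compact set of limit points of $(\xi_k)$. Its partial derivatives in $A,B,C$ vanish at $\xi_k$, so $\|\nabla\bL_f(\xi_k)\|=\|h_k\|$. Cover the limit points by finitely many {\L}ojasiewicz neighborhoods, and take the largest $\beta$ and the smallest $\rho$. Then $\eta_k^{1-\rho}\le\beta\|h_k\|$ for large $k$. If $\eta_k>0$, concavity gives
\[
\eta_k^\rho-\eta_{k+1}^\rho\ge\rho\,\eta_k^{\rho-1}(\eta_k-\eta_{k+1})\ge\frac{\rho}{2\beta}\,\ell_k,
\]
and if $\eta_k=0$, then $\ell_k=0$. Summing yields $\sum_k\ell_k<\infty$.

Suppose the rank condition holds at the limit of $\theta_k^f$. Near that point, $C[A\ B]$ is a rational function of $\theta^f$ without poles, and so it is Lipschitz on a small ball. The vectors $z$ in Assumption~\ref{asp3} are bounded, so one constant serves for all but finitely many of the required inequalities. Each remaining inequality also holds with a finite constant, because equal values of $\theta^f$ give equal matrices by uniqueness in \eqref{eq:ls}. \hfill$\blacksquare$

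\subsection{Proof of Theorem~\ref{thm}}
Write $L=L_{J\theta\theta}$ and $\alpha_k=\alpha_k^\mu$.

\subsubsection{The Telescoping Inequality}
As a function of $\mu_i$, each summand in \eqref{eq:Jk} is $a_1$-Lipschitz and $a_2$-smooth. By the chain rule, $\hat J_k$ is $L_{J\theta}$-Lipschitz and $L$-smooth. Consequently,
\[
\hat J_{k+1}(\theta_{k+1}^\mu)\le\hat J_k(\theta_k^\mu)+d_k-\big(\alpha_k-\tfrac L2\alpha_k^2\big)\|v_k\|^2.
\]
By Assumption~\ref{asp1}, $\hat J^*(\theta^\mu)$ is the mean cost of applying $\mu(\cdot,\theta^\mu)$ once and acting optimally afterwards. It is therefore minimized at $\theta^{\mu*}$, and $\hat J_K\ge\hat J^*(\theta^{\mu*})-\|\hat J_0-\hat J^*\|_\infty-D_K$ everywhere. Summing over $k<K$, we obtain for arbitrary step sizes
\begin{equation}\label{eq:master}
\sum_{k<K}\big(\alpha_k-\tfrac L2\alpha_k^2\big)\|v_k\|^2\le\Delta+2D_K+\|\hat J_0-\hat J^*\|_\infty.
\end{equation}

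\subsubsection{The Finite-Time Bound}
Lemma~\ref{lem1} and $\|v_k\|\le L_{J\theta}$ turn \eqref{eq:master} into
\begin{equation}\label{eq:rate}
M_K\sum_{k<K}\alpha_k\le\Delta+3\kappa\sqrt{\nu_fK}+3\sqrt s\,b+\tfrac12L_{J\theta}^2L\sum_{k<K}\alpha_k^2.
\end{equation}
This already gives the rate $K^{-1/4}$. To obtain the stated coefficients, note that $M_K$ does not depend on $\alpha_{K-1}$. We may therefore replace that step by $\tau=\frac56+\frac12K^{-1/4}$, for which $\tau^2\le\frac{25}{18}+\frac12K^{-1/2}\le\sqrt2+\frac12K^{-1/2}$. The trapezoid and midpoint inequalities for convex functions give
\begin{align*}
\sum_{j=1}^{K-1}j^{-1/4}+\tau&\ge\int_1^Kx^{-1/4}dx+\tfrac12\big(1-K^{-1/4}\big)+\tau=\tfrac43K^{3/4},\\
\sum_{j=1}^{K-1}j^{-1/2}+\tau^2&\le\int_{1/2}^{K-1/2}x^{-1/2}dx+\sqrt2+\tfrac12K^{-1/2}\le2\sqrt K.
\end{align*}
Substituting these into \eqref{eq:rate} proves \eqref{eq:new}. Inequality \eqref{eq:old} follows term by term, since $\kappa\ge1$ and $2/(1-\sqrt{1-\nu_J})\ge2/\nu_J\ge8s\ge3\sqrt s$. This proves (i).

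\subsubsection{The Limit of the Gradient}
Lemmas~\ref{lem1} and \ref{lem2} give $\sum_kd_k<\infty$. Since $\alpha_k\to0$, \eqref{eq:master} then gives $\sum_k\alpha_k\|v_k\|^2<\infty$. Hence
\[
\varepsilon_k\coloneqq\sum_{j\ge k}\big(\alpha_j\|v_j\|^2+d_j\big)\longrightarrow0.
\]
For large $k$, take a block of consecutive indices that starts at $k$ and whose step sizes sum to a number in $[1,2]$. Some $j$ in the block has $\|v_j\|^2\le\varepsilon_k$, and the Cauchy--Schwarz inequality gives $\|\theta_j^\mu-\theta_k^\mu\|\le\sqrt{2\varepsilon_k}$.

We may assume $L>0$. The function $F=\hat J_{j+1}-\hat J_{k+1}$ is $2L$-smooth, and $|F|\le\varepsilon_k$. A gradient step of size $1/(2L)$ lowers $F$ by at least $\|\nabla F\|^2/(4L)$, so $\|\nabla F\|^2\le8L\varepsilon_k$ everywhere (this is Landau's inequality). Therefore
\[
\|v_k\|\le\|v_j\|+L\|\theta_j^\mu-\theta_k^\mu\|+\|\nabla F(\theta_k^\mu)\|
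\le\big(1+\sqrt2L+\sqrt{8L}\big)\sqrt{\varepsilon_k}\longrightarrow0.
\]
Finally, for $\alpha_k=(k+1)^{-1/4}$, summing over $\lfloor K/2\rfloor\le k<K$ gives $\frac12K^{3/4}M_K\le\varepsilon_{\lfloor K/2\rfloor}\to0$. This proves (ii). \hfill$\blacksquare$

\end{document}
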